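# CLOSE CALL! COMPARING THE SCREENING POWER OF PERFORMANCES AND GRADIENTS FOR CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Solutions of a convex problem can be screened using the performances of simulated solutions, their gradients, or both. We ask how much of a $q$-dimensional solution space each method retains when $k$ randomly placed solutions are evaluated. Near a quadratic minimum, for large $k$ and then large $q$, the expected fractions are approximately $0.63\,q^{1/4}2^q/k$, $2^q/k$, and $0.79\cdot 2^{q/2}/k$, respectively. A whole gradient is thus worth only order $q^{1/4}$ performances, while combining the two yields an exponential gain. We also find the exact exponential rate of performance-only screening at minima of any growth order $p>1$. Its base rises from $1$ to the $5/2$ power of the golden ratio, and equals that of gradient-only screening only at $p=2$.

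## 1 INTRODUCTION

Suppose that the expected performance of a simulated system is a convex function of $q$ continuous decision variables. After $k$ solutions have been simulated, convexity rules out many others that were never simulated. Plausible screening (PS) turns this observation into statistical procedures (Plumlee and Nelson 2018; Eckman et al. 2022); Zhao et al. (2025) survey the area.

Eckman et al. (2021) introduced two variants for models with direct gradient estimators. PSG uses performances and gradients, and PSOG uses gradients alone. They identified the limiting set of each method as sample sizes grow and showed that the set for PSG lies inside the other two. They left PS and PSOG unranked, while suggesting that PSOG would often screen out more. To our knowledge, the sizes of these sets have not been determined. We ask for the exchange rate between them: how many more solutions must be simulated without gradients to screen out as much as with them?

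Finite differences suggest a factor of about $q$. So does adaptive minimization, where Kerger (2026) proves that nearly $q^2$ exact function values can be needed, against roughly $q$ gradient evaluations. For a fixed set of sample points, Bonito et al. (2026) study how well a convex function can be reconstructed, with constants that depend on the dimension. Our question is about those constants, because all three methods turn out to retain a fraction of order $1/k$.

This paper answers the question for uniformly random experimental sets. Near a quadratic minimum, the exchange rate between PS and PSOG is asymptotic to
$$\Gamma(5/4)\,\Gamma(3/2)\,(q/e)^{1/4}.$$
This advantage of PSOG is fragile. It is reversed by an optimality tolerance just above $2(\log q)/q$ times the optimality gap of the best simulated solution. It also becomes an exponential disadvantage at any growth order below two.

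The exponent $1/4$ comes from a second-order property of Poisson–Voronoi cells. Irlbeck et al. (2025) proved that, suitably normalized, the support function of the typical cell tends to $1$ in high dimensions. Volumes depend on its $q$th power, which that result leaves undetermined up to a factor $e^{o(q)}$. We show that the $q$th power is asymptotic to $q/e$.

Section 2 defines the limiting sets, and Section 3 reduces their expected volumes to universal constants. Section 4 evaluates the constants for quadratic minima, and Section 5 treats other growth orders. Section 6 concludes. All proofs are in the appendix.

## 2 SETTING AND GOALS

### 2.1 Three Limiting Sets

Let $\mathscr X\subset\mathbb R^q$ be compact and convex with nonempty interior, and let $\mu$ be convex and differentiable on $\mathscr X$. Fix an experimental set $\mathsf X\subset\mathscr X$ and a tolerance $\delta\ge0$, and put $m\equiv\min_{x\in\mathsf X}\mu(x)$. We call an affine function $\ell$ *admissible at* $x\in\mathsf X$ if $\ell(x)=\mu(x)$ and $\ell\le\mu$ on $\mathsf X$. The tangent plane at $x$ is always admissible.

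Without estimation error, PSG, PSOG, and PS retain, respectively,
$$\begin{aligned}
\mathsf S^{\mathsf G}&\equiv\{x_0\in\mathscr X:\ \mu(x)+(x_0-x)^\top\nabla\mu(x)\le m+\delta\text{ for all }x\in\mathsf X\},\\
\mathsf S^{\mathsf{OG}}&\equiv\{x_0\in\mathscr X:\ (x_0-x)^\top\nabla\mu(x)\le\delta\text{ for all }x\in\mathsf X\},\\
\mathsf S^{\mathsf O}&\equiv\{x_0\in\mathscr X:\ \text{each }x\in\mathsf X\text{ has an admissible }\ell\text{ with }\ell(x_0)\le m+\delta\}.
\end{aligned}$$

The formula for $\mathsf S^{\mathsf O}$ printed in Eckman et al. (2021) omits the requirement that $\ell\le\mu$ on $\mathsf X$. We restore it, since otherwise every unsimulated solution would be retained. With it, $\mathsf S^{\mathsf O}$ consists exactly of the solutions that are $\delta$-optimal for some convex function on $\mathbb R^q$ interpolating the performances. Indeed, the supporting planes of such an interpolant are admissible. Conversely, the maximum of $m$ and the chosen admissible functions is such an interpolant.

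### 2.2 Random Experimental Sets

Let $\mathsf X$ consist of $k$ independent uniform points of $\mathscr X$. We assume that $\mu$ has a minimizer $x^*$ in the interior of $\mathscr X$ and that
$$\mu(x)-\mu(x^*)=(1+o(1))\,\|A(x-x^*)\|^p\quad\text{as }x\to x^*,\tag{1}$$
for an invertible matrix $A$ and a *growth order* $p>1$. Every twice-differentiable function with a positive definite Hessian at $x^*$ satisfies (1) with $p=2$.

Let $\omega_q$ be the volume of the unit ball, and define $\varepsilon_k$ by $k\,\omega_q\varepsilon_k^q=|\det A|\operatorname{vol}(\mathscr X)$. We take
$$\delta=\tau\varepsilon_k^p,\qquad\tau\ge0.$$
As $k\to\infty$, the ratio $(m-\mu(x^*))/\varepsilon_k^p$ converges in distribution to $N^{p/q}$, with $N$ standard exponential. In high dimensions, $\tau$ is therefore the tolerance measured in units of the optimality gap of the best simulated solution. Our goal is to compute the expected fraction of $\mathscr X$ in each limiting set.

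## 3 SCREENING POWER OF LARGE EXPERIMENTAL SETS

Let $v\equiv\operatorname{vol}/\omega_q$, so that a ball of radius $r$ has measure $r^q$. In the *limit model*, the solution space is $\mathbb R^q$, the performance function is $\|x\|^p$, the tolerance is $\tau$, and the experimental set is a Poisson process $\eta$ with intensity measure $v$. For $\bullet\in\{\mathsf G,\mathsf{OG},\mathsf O\}$, define $c^\bullet(q,p,\tau)\equiv\mathbb E\,v(\mathsf S^\bullet)$ in this model.

**Theorem 1** Under (1), each $c^\bullet(q,p,\tau)$ is finite, and
$$\lim_{k\to\infty}k\,\frac{\mathbb E\operatorname{vol}(\mathsf S^\bullet)}{\operatorname{vol}(\mathscr X)}=c^\bullet(q,p,\tau).$$

The constants do not depend on $\mathscr X$ or on the conditioning of $A$. The ratio of two of them is the limiting ratio of the numbers of solutions that the two methods need to retain the same small expected fraction.

One constant is elementary. When $\tau=0$, PSOG retains $x_0$ exactly when the open ball with diameter $[0,x_0]$ contains no point of $\eta$. This has probability $\exp(-\|x_0\|^q/2^q)$, and hence
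$$c^{\mathsf{OG}}(q,p,0)=2^q\quad\text{for all }q\text{ and }p.\tag{2}$$
The same integral gives the mean degree of the Gabriel graph (Devroye 1988).

## 4 SCREENING NEAR A QUADRATIC MINIMUM

Throughout this section we work in the limit model with $p=2$. We use the classical relation between Voronoi diagrams and paraboloids (Edelsbrunner and Seidel 1986). The function $\ell(y)=\|x\|^2+2z^\top(y-x)$ satisfies $\ell(y)\le\|y\|^2$ if and only if $\|z-x\|\le\|z-y\|$. It is therefore admissible at $x$ exactly when $z$ lies in the Voronoi cell $V_x$ of $x$.

For $x\in\eta$, let
$$d_x\equiv\|x-x_0\|,\qquad h_x\equiv\max_{z\in V_x}(z-x)^\top(x-x_0)/d_x.$$
Thus $h_x$ measures how far the cell extends from $x$ in the direction pointing away from $x_0$. Since $\ell(x_0)=\|x_0\|^2-d_x^2-2(z-x)^\top(x-x_0)$, the smallest admissible value of $\ell(x_0)$ is $\|x_0\|^2-d_x^2-2d_xh_x$.

Writing $d(y)$ for the distance from $y$ to $\eta$ and completing squares, we obtain
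$$\begin{aligned}
x_0\in\mathsf S^{\mathsf G}&\iff\|x_0\|^2\le d(0)^2+d(x_0)^2+\tau,\\
x_0\in\mathsf S^{\mathsf{OG}}&\iff\|x_0\|^2\le4\,d(x_0/2)^2+2\tau,\\
x_0\in\mathsf S^{\mathsf O}&\iff\|x_0\|^2\le d(0)^2+\min_{x\in\eta}\,(d_x^2+2d_xh_x)+\tau.
\end{aligned}\tag{3}$$

In high dimensions, nearest-neighbor distances and typical values of $h_x$ are close to $1$. At $\tau=0$, the right-hand sides for PS and PSOG are then both close to $4$, and the comparison rests on corrections of order $(\log q)/q$. The next theorem supplies them.

**Theorem 2** Let $V$ be the Voronoi cell of the origin in $\eta\cup\{0\}$, let $u$ be a unit vector, and let $h\equiv\max_{z\in V}z^\top u$. As $q\to\infty$,
$$h^q/q\to1/e\ \text{ in probability}\qquad\text{and}\qquad\mathbb E[q/h^q]\to e.$$

Our main result follows. Here $\sim$ means that the ratio tends to one.

**Theorem 3** Let $q\to\infty$, and let $\tau=\tau_q\ge0$ be bounded. Then
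$$\begin{aligned}
c^{\mathsf G}(q,2,\tau)&\sim\Gamma\!\left(1+\tfrac1{2+\tau}\right)^2(2+\tau)^{q/2},\\
c^{\mathsf{OG}}(q,2,\tau)&\sim\Gamma\!\left(1+\tfrac2{2+\tau}\right)(4+2\tau)^{q/2},\\
c^{\mathsf O}(q,2,\tau)&\sim\Gamma\!\left(1+\tfrac1{4+\tau}\right)\Gamma\!\left(1+\tfrac2{4+\tau}\right)(q/e)^{1/(4+\tau)}(4+\tau)^{q/2}.
\end{aligned}$$

At $\tau=0$, the constant for PSG is asymptotic to $(\pi/4)2^{q/2}$, roughly the square root of the other two. For $\tau=\beta(\log q)/q$ with $\beta\ge0$ fixed,
$$\frac{c^{\mathsf O}}{c^{\mathsf{OG}}}\sim\Gamma(5/4)\,\Gamma(3/2)\,e^{-1/4}\,q^{(2-\beta)/8}\approx0.626\,q^{(2-\beta)/8}.$$
In high dimensions, PSOG therefore retains less than PS when $\beta<2$ and more when $\beta>2$. For fixed $\tau>0$, it retains exponentially more.

One might suspect that PSOG wastes information, since it examines the gradients one at a time. Let $\mathsf S^{\mathsf C}\subseteq\mathsf S^{\mathsf{OG}}$ be the set of solutions that are $\tau$-optimal for some convex function having subgradient $\nabla\mu(x)$ at every $x\in\eta$. No argument from convexity and these subgradients alone can exclude such a solution.

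**Theorem 4** In the limit model with $p=2$ and $\tau=\tau_q\in[0,1]$, we have $\mathbb E\,v(\mathsf S^{\mathsf C})\sim c^{\mathsf{OG}}(q,2,\tau)$ as $q\to\infty$.

Hence the factor $q^{1/4}$ and the reversal at $\beta=2$ reflect the information in the data, and no better gradient-only method can change them.

## 5 SCREENING NEAR SHARPER AND FLATTER MINIMA

By (2), the growth order has no effect on PSOG when $\tau=0$. Its effect on PS is exponential. Define
$$\rho(p)\equiv\inf_{a>0,\ \lambda>1}\ \frac{\lambda a-\sqrt{\big(\lambda(1+a^2)^{p/2}-\lambda+1\big)^{2/p}-\lambda^2-1}}{\lambda-1},\tag{4}$$
where the infimum is over pairs for which the radicand is positive.

**Theorem 5** For every $p>1$,
$$\lim_{q\to\infty}c^{\mathsf O}(q,p,0)^{1/q}=\rho(p).$$
The function $\rho$ is strictly increasing, with
$$\lim_{p\downarrow1}\rho(p)=1,\qquad\rho(2)=2,\qquad\lim_{p\to\infty}\rho(p)=\Big(\frac{1+\sqrt5}2\Big)^{5/2}\approx3.33.$$

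Thus PS retains exponentially less than PSOG for every $p<2$ and exponentially more for every $p>2$. Smooth nondegenerate problems sit exactly at the transition.

Formula (4) describes a secant argument. To screen out $x_0$, one draws a line from $x_0$ through a simulated solution $x$ to a point $y=x_0+\lambda(x-x_0)$. The simulated solutions surrounding $y$ bound $\mu(y)$ from above, and extrapolating back through $x$ bounds $\mu(x_0)$ from below. The harder half of the proof shows that none of the exponentially many available points $x$ has a neighborhood favorable enough to improve the rate.

## 6 CONCLUSION

We determined the screening power of performances, gradients, and their combination for large random experimental sets. At a quadratic minimum with zero tolerance, performances and gradients are nearly interchangeable, and the large gain comes from using them together.

The results concern the limiting sets, with $k\to\infty$ before $q\to\infty$. They do not account for estimation error, which can favor PSOG when performance estimators are noisy. Quantifying that effect, and finding the constants for lattices and other structured experimental sets, remain open.

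## 7 APPENDIX

We write $B(y,R)$ for a closed ball. "With high probability" means with probability tending to one as $q\to\infty$.

We repeatedly use the Mecke formula (Schneider and Weil 2008, Corollary 3.2.3). For nonnegative $f$, the expected sum of $f(x_1,\dots,x_n;\eta)$ over tuples of distinct points of $\eta$ equals
$$\int\mathbb E f(x_1,\dots,x_n;\eta\cup\{x_1,\dots,x_n\})\,dv^n.$$

### 7.1 Convergence to the Limit Model

*Proof of Theorem 1.* Substitute $y=A(x-x^*)/\varepsilon_k$ and $\mu_k(y)=(\mu(x)-\mu(x^*))/\varepsilon_k^p$. The solution space becomes a set $\mathscr X_k$ with $v(\mathscr X_k)=k$, lying between two centered balls with radii of order $k^{1/q}$. The tolerance becomes $\tau$. By (1), $\mu_k\to\|\cdot\|^p$ locally uniformly, so the gradients also converge locally uniformly (Rockafellar 1970, Theorem 25.7).

If $\mathsf S_k$ is the rescaled retained set, the quantity in the theorem equals $\int\mathbb P(y\in\mathsf S_k)\,dv(y)$. We apply dominated convergence. Constants in this proof may depend on everything except $k$.

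*Domination.* Let $B=B(0,1)$. We claim that for some $\theta>0$, the following conditions force all three retained sets of a differentiable convex function $f$ to lie in $B$:

- $|f-\|\cdot\|^p|\le\theta$ on $B$;
- every point of $B$ is within $\theta$ of a simulated solution in $B$;
- the tolerance is at most $\theta$.

Otherwise, there are counterexamples $f_n$ with $\theta_n\to0$ and retained points $y_n\notin B$ such that $y_n/\|y_n\|\to u$. Choose simulated solutions $x_n\to u/2$, and let $\xi_n$ be the slope of any function admissible at $x_n$. Every $z\in B$ is a limit of simulated solutions $z_n\in B$, and
$$\xi_n^\top(z_n-x_n)\le f_n(z_n)-f_n(x_n).$$
Hence $\xi_n$ is bounded, and each of its limit points is a subgradient of $\|\cdot\|^p$ at $u/2$. Thus $\xi_n\to p2^{1-p}u$ and $\liminf\xi_n^\top(y_n-x_n)\ge p2^{-p}>0$. For large $n$, all three methods then screen out $y_n$, a contradiction.

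Apply the claim to $f(y)=\mu_k(Ry)/R^p$. By (1), the first and third conditions hold for $R_0\le R\le a_0k^{1/q}$, with suitable positive constants $R_0$ and $a_0$. The second fails only if one of a fixed number of balls, each of measure proportional to $R^q$, is empty. Therefore $\mathbb P(\mathsf S_k\not\subseteq B(0,R))\le Ce^{-aR^q}$ in this range. Since $\mathscr X_k$ has diameter $O(k^{1/q})$, we obtain $\mathbb P(y\in\mathsf S_k)\le C'e^{-a'\|y\|^q}$ for all $y$ and all large $k$.

*Pointwise convergence.* Generate the experimental set from $\eta\cap\mathscr X_k$ by adding or deleting uniformly chosen points until there are $k$. On average $O(\sqrt k)$ points change, so on any fixed ball the result agrees with $\eta$ with probability tending to one.

Fix $y$ and $\eta$. Take $R_1$ larger than both $p\|y\|/(p-1)$ and the distance from $0$ to $\eta$. On the sphere $\|x\|=R_1$, the tangent value $\mu_k(x)+(y-x)^\top\nabla\mu_k(x)$ converges uniformly to a limit that is at most
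$$R_1^{p-1}\big(p\|y\|-(p-1)R_1\big)<0.$$
By convexity, the tangent value does not increase as $x$ moves along a ray away from $y$. Since $\mu_k\ge0$, no solution outside $B(0,R_1)$ screens out $y$ under any method once $k$ is large. For the finitely many $x\in\eta\cap B(0,R_1)$, the performances and gradients converge. So does $m$, because $\mu_k$ is nondecreasing along rays from $0$.

For PS, choose $R_2$ so that these finitely many points are interior to the convex hull of $\eta\cap B(0,R_2)$. The constraints from $\eta\cap B(0,R_2)$ confine the admissible slopes to a bounded set, uniformly for large $k$. As $p>1$, there is $R_3>R_2$ such that, for large $k$, every $\ell$ with such a slope and with $\ell(x)=\mu_k(x)$ lies below $\mu_k$ on the sphere of radius $R_3$. It also lies below $\mu_k$ outside that sphere, since $\mu_k-\ell$ is convex and vanishes at $x$.

Thus, when the experimental set agrees with $\eta$ on $B(0,R_3)$, the least admissible value of $\ell(y)$ is the value of a feasible, bounded linear program with a fixed finite constraint matrix and convergent right-hand sides. It converges to its value in the limit model.

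The screening decisions therefore converge in probability unless a defining inequality holds with equality in the limit model. Given $\eta$, such $y$ lie in countably many level sets of affine functions. Each slope is a gradient or a vertex of a polytope of admissible slopes. These slopes are almost surely nonzero, since a zero vertex would require two points of $\eta$ with equal norms. Ties thus occupy a null set of $y$, and Fubini's theorem completes the proof. □

### 7.2 The Support Function of the Typical Cell

The description of $V$ by inversion is standard; see Kabluchko et al. (2019) and Irlbeck et al. (2025, Proposition 20). The gamma variable below is the classical law for the volume of a Delaunay circumball (Schneider and Weil 2008, Section 10.2). The additional step is to locate the point at which a ray crosses a facet.

*Proof of Theorem 2.* The map $y\mapsto2y/\|y\|^2$ sends $\eta$ to a Poisson process with density proportional to $\|w\|^{-2q}$. Its convex hull is almost surely the simplicial polytope polar to $V$. The ray in direction $u$ leaves this polytope at distance $1/h$. By isotropy, we may take $u$ uniform on the sphere and independent of $\eta$.

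Let the exit facet have unit normal $\nu$ and distance $t$ from the origin. Write its vertices as $t(\nu+\zeta_j)$, with $\zeta_1,\dots,\zeta_q\in\nu^\perp\cong\mathbb R^{q-1}$. Write the exit point as $t(\nu+\zeta)$, where $\zeta=\sum_j\alpha_j\zeta_j$ and $\alpha$ is a probability vector. Then
$$h^q=TJ,\qquad T\equiv t^{-q},\qquad J\equiv(1+\|\zeta\|^2)^{-q/2}.$$

Let $\Delta$ be the $(q-1)$-dimensional volume of the simplex with vertices $\zeta_j$. The Mecke formula gives the joint law as a product of four factors.

1. By the affine Blaschke–Petkantschin formula (Schneider and Weil 2008, Theorem 7.2.7), Lebesgue measure on the $q$ vertices is proportional to $t^{q^2-1}\Delta\,dt\,d\nu\prod_jd\zeta_j$.
2. The intensities contribute $t^{-2q^2}\prod_j(1+\|\zeta_j\|^2)^{-q}$.
3. The halfspace beyond the facet is the image of a ball of radius $1/t$, so it is empty with probability $e^{-T}$.
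4. The solid angle of an element $d\zeta$ is proportional to $J\,d\zeta$, and hence to $J\Delta\,d\alpha$.

It follows that $T$ has the gamma distribution with shape $q$ and is independent of $(\zeta_1,\dots,\zeta_q,\alpha)$, whose density is proportional to
$$J\,\Delta^2\prod_{j=1}^q(1+\|\zeta_j\|^2)^{-q}.\tag{5}$$

Let $Q_0$ be the probability law obtained by deleting $J\Delta^2$ from (5), and let $Q_1$ be obtained by deleting only $J$. Under both, $\alpha$ is uniform on the simplex and independent of the $\zeta_j$. Representing $\alpha$ by normalized exponentials, the law of large numbers gives $q\|\alpha\|^2\to2$ in probability.

Under $Q_0$ we can write $\zeta_j=G_j/\sqrt{U_j}$, with independent $G_j\sim\mathcal N(0,I_{q-1})$ and $U_j\sim\chi^2_{q+1}$. Given $\alpha$ and the $U_j$, the variable $\|\zeta\|^2$ is distributed as $\chi^2_{q-1}\sum_j\alpha_j^2/U_j$. Fix $\epsilon>0$ and let
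$$E\equiv\big\{\,\big|\|\zeta\|^2/\|\alpha\|^2-1\big|>\epsilon\big\}.$$
Chernoff bounds for these $q+1$ chi-squared variables give $Q_0(E)\le2(q+1)e^{-a_\epsilon q}$ for some $a_\epsilon>0$ and all large $q$.

To pass to $Q_1$, note that $(q-1)!\,\Delta\prod_j\sqrt{U_j}$ is the absolute determinant of the matrix with rows $(\sqrt{U_j},G_j^\top)$. Orthogonalizing its columns shows that, under $Q_0$,
$$\big((q-1)!\,\Delta\big)^2\overset d=\Big(\sum_jU_j\Big)\prod_jU_j^{-1}\prod_{i=1}^{q-1}\chi^2_i,$$
where the last $q-1$ factors are independent of each other and of the $U_j$.

Weighting a $\chi^2_{q+1}$ density by $U^{-1}$ gives a $\chi^2_{q-1}$ density times $1/(q-1)$. Weighting it by $U^{-2}$ gives a $\chi^2_{q-3}$ density times $1/((q-1)(q-3))$. Hence, for $q\ge4$,
$$\frac{\mathbb E_{Q_0}\Delta^4}{(\mathbb E_{Q_0}\Delta^2)^2}=\frac{q(q+1)}2\Big(\frac{q-1}{q-3}\Big)^q\,\frac{q(q-3)\,(q(q-3)+2)}{q^2(q-1)^2}=O(q^2).$$
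By the Cauchy–Schwarz inequality, $Q_1(E)\le O(q)\,Q_0(E)^{1/2}\to0$. Therefore $q\|\zeta\|^2\to2$ and $J\to1/e$ in $Q_1$-probability. Since $0<J\le1$, we also have $\mathbb E_{Q_1}J\to1/e$.

The law (5) has density $J/\mathbb E_{Q_1}J$ with respect to $Q_1$, and this density is bounded uniformly for large $q$. Thus $J\to1/e$ in probability under (5), and $\mathbb E[1/J]=1/\mathbb E_{Q_1}J\to e$. Finally, $T/q\to1$ in probability and $\mathbb E[1/T]=1/(q-1)$. □

### 7.3 Results for Quadratic Minima

In the limit model, let $F(u)\equiv\mathbb P(x_0\in\mathsf S^\bullet)$ for $\|x_0\|^q=u$. This is well defined by isotropy, and $c^\bullet=\int_0^\infty F(u)\,du$.

**Lemma 1** For each method, any $p>1$ and $\tau\ge0$, and all $u>0$ and $t\ge1$,
$$F(tu)\le F(u)^{\lfloor t\rfloor}.$$

*Proof of Lemma 1.* Shrinking space by the factor $t^{1/q}$ shows that $F(tu)$ is the probability of retaining a point with $\|x_0\|^q=u$ when the intensity is $tv$ and the tolerance is $\tau t^{-p/q}\le\tau$. This process contains $\lfloor t\rfloor$ independent copies of $\eta$. By the definitions in Section 2.1, a retained point remains retained when simulated solutions are deleted or the tolerance is increased. □

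Suppose that, as $q\to\infty$, $F(su_q)\to\mathbb P(Z\ge s)$ for all $s>0$, where $Z\ge0$ and $\mathbb P(Z\ge1)<1$. Lemma 1 bounds $F(su_q)$ by a fixed geometrically decaying function of $s$ for large $q$, so dominated convergence gives
$$c^\bullet/u_q\to\mathbb EZ.\tag{6}$$

*Proof of Theorem 3.* Passing to subsequences, we may assume that $\tau_q$ converges. The variables $N\equiv d(0)^q$, $D\equiv d(x_0)^q$, and $D'\equiv d(x_0/2)^q$ are standard exponential.

If $\|x_0\|\ge1$, then $N$ and $D$ are asymptotically independent. Indeed, for fixed $s$, the intersection $B(0,s^{1/q})\cap B(x_0,s^{1/q})$ lies in a ball of squared radius $s^{2/q}-1/4$, whose measure tends to zero.

We use the expansion
$$Z^{1/q}=1+q^{-1}\log Z+o_{\mathbb P}(1/q),\tag{7}$$
valid whenever $\log Z=O_{\mathbb P}(\log q)$. The main step is to show that $W\equiv\min_{x\in\eta}(d_x^2+2d_xh_x)$ satisfies
$$W=3+\frac2q\log\frac{qD^2}e+o_{\mathbb P}(1/q).\tag{8}$$

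Put $D_x=d_x^q$, $K_x=eh_x^q/q$, and $K=eh^q/q$, with $h$ as in Theorem 2. The Mecke formula, stationarity, and isotropy give
$$\mathbb E\sum_{x\in\eta}f(D_x,K_x)=\int_0^\infty\mathbb Ef(s,K)\,ds\quad\text{for }f\ge0.$$
Fix $L>1$ and $\epsilon>0$. The expected number of points with $D_x\le L^2$ and $|K_x-1|>\epsilon$ is $L^2\,\mathbb P(|K-1|>\epsilon)$, which tends to zero by Theorem 2. By Markov's inequality, the expected number with $D_x>L^2$ and $D_x^2K_x\le L$ is at most
$$\int_{L^2}^\infty\frac{L\,\mathbb E[1/K]}{s^2}\,ds=\frac{1+o(1)}L.$$
Also, $\mathbb P(2D^2>L)\to0$ as $L\to\infty$. Letting $q\to\infty$ and then $L\to\infty$, we conclude that $\min_xD_x^2K_x/D^2\to1$ in probability, and that $K_x\to1$ in probability for the point nearest to $x_0$.

Applying (7) at that nearest point gives the upper bound in (8). For the lower bound, $e^z\ge1+z$ gives
$$d_x^2+2d_xh_x\ge3+\frac2q\log\frac{qD_x^2K_x}e\quad\text{for every }x\in\eta.$$
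This proves (8).

Now set $\|x_0\|^q=su_q$ in (3) and apply (7) and (8). In each case the retention event takes the form $\log s\le\log Z+o_{\mathbb P}(1)$, with the following choices.

| Set | $u_q$ | $Z$ |
|---|---|---|
| $\mathsf S^{\mathsf G}$ | $(2+\tau)^{q/2}$ | $(ND)^{1/(2+\tau)}$ |
| $\mathsf S^{\mathsf{OG}}$ | $(4+2\tau)^{q/2}$ | $(D')^{2/(2+\tau)}$ |
| $\mathsf S^{\mathsf O}$ | $(4+\tau)^{q/2}(q/e)^{1/(4+\tau)}$ | $(ND^2)^{1/(4+\tau)}$ |

Each $Z$ has a continuous limiting distribution with support $[0,\infty)$. The theorem follows from (6) and $\mathbb EN^a=\Gamma(1+a)$. □

*Proof of Theorem 4.* We use Rockafellar's construction of a convex function from its subgradients (Rockafellar 1970, Theorem 24.8). For $x_1,\dots,x_n\in\eta$ and $x_{n+1}=y$, consider
$$\sum_{j=1}^n2x_j^\top(x_{j+1}-x_j)=\|y\|^2-\Big(\|x_1\|^2+\sum_{j=1}^n\|x_{j+1}-x_j\|^2\Big).\tag{9}$$
Let $f(y)$ be the supremum of $0$ and all sums (9). Then $f$ is convex and $0\le f\le\|\cdot\|^2$. Appending a point $x\in\eta$ to a sequence shows that $f(y)\ge f(x)+2x^\top(y-x)$, so $f$ has the required subgradients.

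Hence $f(x_0)\le\tau$ implies $x_0\in\mathsf S^{\mathsf C}$. The converse follows by adding subgradient inequalities. The right-hand side of (9) shows that distinct $x_j$ suffice. The sums with $n=1$ define $\mathsf S^{\mathsf{OG}}$, so it remains to control those with $n\ge2$.

Take $y=x_0$ with $\|x_0\|^2\le4.1+2\tau$. The term in parentheses in (9) is a quadratic function of $(x_1,\dots,x_n)\in\mathbb R^{nq}$. Its minimum is $\|x_0\|^2/(n+1)$, and its quadratic part has determinant $(n+1)^q$. If (9) exceeds $\tau$, this function exceeds its minimum by less than
$$\frac n{n+1}\|x_0\|^2-\tau\le\frac{5.1\,n}{n+1}.$$
By the Mecke formula and Stirling's bounds, the expected number of such sequences is at most
$$\frac{\omega_{nq}}{\omega_q^n}\,(n+1)^{-q/2}\Big(\frac{5.1\,n}{n+1}\Big)^{nq/2}\le\left[C\sqrt q\,\Big(\frac{5.1}{(n+1)^{1+1/n}}\Big)^{q/2}\right]^n,$$
with $C$ an absolute constant. For $n\ge2$ we have $(n+1)^{1+1/n}\ge3^{3/2}>5.1$, so the sum over $n\ge2$ tends to zero.

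Thus $\mathbb P(x_0\in\mathsf S^{\mathsf{OG}}\setminus\mathsf S^{\mathsf C})\to0$ when $\|x_0\|^q=s(4+2\tau)^{q/2}$ with $s$ fixed. The domination used in (6) completes the proof. □

### 7.4 A Useful Lemma for General Growth Orders

Let $\mu(y)=\|y\|^p$ and $\mu_c(y)\equiv(\|y\|^2+c^2)^{p/2}$. For planar points $x_0=(\rho,0)$ and $x=(a,b)$, and for $\lambda>1$, put
$$y=x_0+\lambda(x-x_0)=(g,\lambda b),\qquad g\equiv\lambda a-(\lambda-1)\rho.$$
The secant through $(x,\mu(x))$ and $(y,\mu_c(y))$ takes at $x_0$ the value
$$\Psi(\rho,a,b,c,\lambda)\equiv\frac{\lambda X^{p/2}-Y^{p/2}}{\lambda-1},\qquad X\equiv a^2+b^2,\quad Y\equiv g^2+\lambda^2b^2+c^2.$$
This is homogeneous of degree $p$ in $(\rho,a,b,c)$. Since $\mu_c\ge\mu$ and $\mu$ is convex,
$$\Psi\le\mu(x)+(x_0-x)^\top\nabla\mu(x)\le\min\big\{|\rho|^p,\ \|x\|^{p-1}\big(p|\rho|-(p-1)\|x\|\big)\big\}.\tag{10}$$

**Lemma 2** Fix $\rho>0$. If the supremum of $\Psi(\rho,a,b,1/b,\lambda)$ over $a\in\mathbb R$, $b\ge1$, and $\lambda>1$ is positive, then it is attained at $b=1$.

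*Proof of Lemma 2.* By (10), $a$ and $b$ are bounded on $\{\Psi\ge0\}$. Uniformly over such $a$ and $b$, the numerator of $\Psi$ is negative when $\lambda$ is near $1$ or large. Hence $\{\Psi\ge0\}$ is compact and a maximizer exists.

Suppose that a maximizer has $b>1$, and put $\kappa=(X/Y)^{p/2-1}$. Stationarity in $a$, in $b$ (with $c=1/b$), and in $\lambda$ gives
$$g=\kappa a,\qquad c^2=\lambda(\lambda-\kappa)b^2,\qquad Y-\kappa X=p\big(g(g-a)+\lambda(\lambda-1)b^2\big).$$
These equations are homogeneous, so we rescale to $b=1$ and $c<1$. Then $X\ge1$ and
$$0<\lambda(\lambda-\kappa)<1.\tag{11}$$
Eliminating $g$, $c$, and $a^2=X-1$ gives
$$Y-\kappa^2X=(\lambda-\kappa)(2\lambda+\kappa),\tag{12}$$
$$(p-1)\kappa(\kappa-1)X=(\lambda-\kappa)\big[(2-p)(\lambda+1)-(p-1)(\kappa-2)\big].\tag{13}$$
Write $Y/X=e^{2s}$, so that $\kappa=e^{(2-p)s}$ and
$$Y-\kappa^2X=\kappa^2X\big(e^{2(p-1)s}-1\big).\tag{14}$$
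By (11) and (12), $s>0$.

*Case $p\ge2$.* The inequality $(p-1)\sinh s\le\sinh((p-1)s)$ is equivalent to
$$(p-1)\kappa(Y-X)\le Y-\kappa^2X.$$
Adding $(p-1)\kappa$ times (12) to $\kappa+1$ times (13) yields
$$(p-1)\kappa(Y-X)=(\lambda-\kappa)\big[2\lambda+\kappa+p\big(1-\lambda(1-\kappa)\big)\big].$$
Comparison with (12) gives $\lambda(1-\kappa)\ge1$. Since $\lambda>1$, this contradicts (11).

*Case $p<2$.* Now $\kappa>1$. Put $\gamma=(p-1)/(2-p)$. By (12) and (14),
$$(\lambda-\kappa)(2\lambda+\kappa)\ge2\gamma\kappa^2X\log\kappa.\tag{15}$$
Combining (13), (15), and the inequality $(\kappa-1)/\log\kappa\le(\kappa+1)/2$, we get
$$\lambda+1-\gamma(\kappa-2)\le\frac{\kappa+1}{4\kappa}(2\lambda+\kappa).$$
As $\lambda>\kappa$, it follows that $\gamma(\kappa-2)\ge(\kappa+1)/4$, and in particular $\kappa>2$. Using $\kappa^2\ge8(\kappa-2)$, the right-hand side of (15) is at least $4(\kappa+1)\log\kappa>3$. Its left-hand side is less than $3\lambda(\lambda-\kappa)<3$, a contradiction. □

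### 7.5 Results for General Growth Orders

*Proof of Theorem 5.* For fixed $a$ and $\lambda$, the inequality $\Psi(\rho,a,1,1,\lambda)>1$ says that $g^2$ is less than the radicand in (4). Its solutions $\rho$ form an open interval, possibly empty, centered at $\lambda a/(\lambda-1)$. By (10), the interval avoids $[-1,1]$. Therefore
$$\rho(p)=\inf\{\rho>0:\ \Psi(\rho,a,1,1,\lambda)>1\text{ for some }a\in\mathbb R,\ \lambda>1\}\ge1.\tag{16}$$

For $x\in\mathbb R^q$, let $a(x)$ be its coordinate in the direction of $x_0$, and let $b(x)$ be its distance from the line through $0$ and $x_0$. We use $\omega_{q-1}/\omega_q=\Theta(\sqrt q)$.

*Upper bound.* Take $\rho>0$, $a$, and $\lambda$ with $\Psi(\rho,a,1,1,\lambda)>1$. Let $\|x_0\|=\rho$, fix a small $\epsilon>0$, and split $\eta$ into two independent processes of intensity $v/2$.

With high probability, $m\le(1+\epsilon)^p$ and the first process has a point $x$ with $|a(x)-a|\le\epsilon$ and $1\le b(x)\le1+\epsilon$. Put $y=x_0+\lambda(x-x_0)$, whose norm is bounded independently of $q$. The region
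$$\{y+u:\ \|u\|\le1+\epsilon,\ |u^\top y|\le\epsilon\}$$
is symmetric about $y$ and has measure $(1-o(1))(1+\epsilon)^q$.

By Wendel (1962), the convex hull of $n$ independent uniform points of this region misses $y$ with probability $\mathbb P(\mathrm{Bin}(n-1,\tfrac12)\le q-1)$. So with high probability, $y$ is a convex combination of points of the second process in the region. Every $\ell$ admissible at $x$ then satisfies
$$\ell(x_0)=\frac{\lambda\mu(x)-\ell(y)}{\lambda-1}\ge\frac{\lambda\mu(x)-\big(\|y\|^2+2\epsilon+(1+\epsilon)^2\big)^{p/2}}{\lambda-1}>(1+\epsilon)^p\ge m,$$
where the strict inequality holds for small $\epsilon$ by continuity. Hence $F(\rho^q)\to0$, and Lemma 1 gives $c^{\mathsf O}\le(1+o(1))\rho^q$. By (16), $\limsup(c^{\mathsf O})^{1/q}\le\rho(p)$.

*Lower bound.* Fix $0<\rho<\rho(p)$ and $0<\theta<1$, and let $\|x_0\|=\theta\rho$. By (16), Lemma 2, and homogeneity,
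$$\Psi(\theta\rho,a,b,\theta^2/b,\lambda)\le\theta^p\quad\text{for all }a\in\mathbb R,\ b\ge\theta,\ \lambda>1.\tag{17}$$
Let $R=1+p\rho/(p-1)$. If $\|x\|>R$, the tangent plane at $x$ is admissible, and it is negative at $x_0$ by (10). The set $\{x:\|x\|\le R,\ b(x)<\theta\}$ has measure $O(\sqrt q\,\theta^q)$. With high probability it contains no point of $\eta$, and then $m\ge\theta^p$.

Consider any other $x$, and put $c=\theta^2/b(x)<1$. As a function of $\lambda$, $\Psi$ tends to $-\infty$ at both ends of $(1,\infty)$, so it has a maximizer. Let $y^*$ be the corresponding point on the line through $x_0$ and $x$, and let $\ell_x$ be the tangent plane of $\mu_c$ at $y^*$. Stationarity in $\lambda$ says that the secant is tangent at $y^*$. Thus $\ell_x(x)=\mu(x)$, and $\ell_x(x_0)\le\theta^p$ by (17).

We now bound the probability that $\ell_x$ is not admissible. Let $\pi$ be the orthogonal projection onto a line through $0$ and $y^*$. The slope of $\ell_x$ is parallel to this line, so
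$$\ell_x(y)=\ell_x(\pi y)\le(\|\pi y\|^2+c^2)^{p/2}\quad\text{for all }y.$$
Hence $\ell_x(y)>\mu(y)$ forces $\|y-\pi y\|<c$.

Moreover, $\ell_x(x)\ge0$ and $\ell_x\le((R+1)^2+1)^{p/2}$ on $B(x,1)$, which bounds the slope independently of $x$ and $q$. Since $\ell_x(0)\le1$ and $p>1$, the set $\{\ell_x>\mu\}$ lies in a cylinder of radius $c$ and bounded length. Its measure is $O(\sqrt q\,c^{q-1})$.

By the Mecke formula, the expected number of these $x\in\eta$ for which $\ell_x$ is not admissible is at most
$$O(\sqrt q)\,\frac{(q-1)\omega_{q-1}}{\omega_q}\int_{-R}^R\int_\theta^R\Big(\frac{\theta^2}b\Big)^{q-1}b^{q-2}\,db\,da=O(q^2\theta^{2q})\to0.$$
Thus $x_0\in\mathsf S^{\mathsf O}$ with high probability. Since $F$ is nonincreasing by Lemma 1, $c^{\mathsf O}\ge(1-o(1))(\theta\rho)^q$. Letting $\theta\uparrow1$ and $\rho\uparrow\rho(p)$ proves the limit.

*Properties of $\rho(p)$.* With $b=c=1$, the inequality $\Psi>1$ reads
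$$\sqrt X>\Big(\big(1-\tfrac1\lambda\big)+\tfrac1\lambda Y^{p/2}\Big)^{1/p}.\tag{18}$$
The right-hand side is a power mean of $1$ and $\sqrt Y>1$. It increases strictly with $p$ and stays below $\sqrt Y$.

In particular, $X>Y$ implies (18) for every $p$. Maximizing over $a$ gives
$$\max_a\,(X-Y)=\frac{\lambda-1}{\lambda+1}\rho^2-\lambda^2.\tag{19}$$
The function $\lambda^2(\lambda+1)/(\lambda-1)$ is minimized on $(1,\infty)$ at $\varphi=(1+\sqrt5)/2$, with value $\varphi^5$. So $\rho(p)\le\varphi^{5/2}$.

The compactness argument in Lemma 2 is uniform for bounded $\rho$. Hence, at $\rho=\rho(p)$, some pair $(a_p,\lambda_p)$ satisfies (18) with weak inequality. For $p'<p$ the inequality is strict, and it remains strict after a small decrease in $\rho$. Thus $\rho(p')<\rho(p)$.

As $p\to\infty$, (10) bounds $a_p$. The inequalities $\lambda_p^2\le Y\le\lambda_p^{2/p}X$ then bound $\lambda_p$. Any limit point of $(\rho(p),a_p,\lambda_p)$ satisfies $Y\le X$. This excludes $\lambda=1$, where $Y=X+1$, so (19) gives $\lim_{p\to\infty}\rho(p)=\varphi^{5/2}$.

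For $p=2$, (18) becomes
$$(\lambda-1)\rho^2-\lambda(\lambda-1)(a-\rho)^2>\lambda^2,$$
so $\rho(2)^2=\min_{\lambda>1}\lambda^2/(\lambda-1)=4$.

Finally, at $p=1$ and fixed $\lambda$, the fraction in (4) tends to $1$ as $a\to\infty$. The fraction is continuous in $p$, so $\limsup_{p\downarrow1}\rho(p)\le1$. The reverse inequality is (16). □
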